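\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Inexact coarse solves in FETI-DP for plane elasticity with jumps\\[4pt]
\large the number of communication rounds, up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much communication is needed to solve the coarse problem of FETI-DP and BDDC approximately when the coefficients jump between substructures. The problem is compressible plane elasticity on a uniform grid of square substructures, with corner constraints, fixed $H/h$, and moduli of contrast at most $J$. Each processor holds a block of $m\times m$ substructures, knows the moduli in the nearby blocks, and broadcasts in each round a message of about the size of its interface. With at least $J^{2/3}$ processors, the best algorithm needs
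$1+\min\{m,(J/m)^{1/3}\}$
rounds in the worst case, up to powers of the logarithms of $J$ and of the problem size. The largest value over $m$ is of order $J^{1/4}$. The lower bound is unconditional, and it covers nonlinear and randomized algorithms with unlimited local computation. A three-level preconditioner attains it. For scalar diffusion, logarithmically many rounds suffice.
\end{abstract}

\section{Introduction}

The FETI-DP method of Farhat et al.~\cite{FLLPR} and the BDDC method of Dohrmann~\cite{D} have essentially the same spectra~\cite{MDT}. With suitable constraints and weights, their convergence bounds depend neither on the number of substructures nor on jumps of the coefficients between them; see~\cite{TW}, and Klawonn and Widlund~\cite{KW} for elasticity. These bounds assume that a global coarse problem is solved exactly, which is expensive when there are many substructures.

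Several methods replace this solve by an approximation. Klawonn and Rheinbach~\cite{KR} moved it into the preconditioner of a saddle-point system and used algebraic multigrid. Tu~\cite{Tu} and Mandel et al.~\cite{MSD} analyzed a recursive use of BDDC. Soused\'{\i}k~\cite{S} combined the two approaches in a framework that accepts any coarse preconditioner $M_c$. He tested multilevel BDDC and multigrid in this role on an elasticity problem, and he pointed to adaptive constraints~\cite{SSM} as a further option. A basic question remains. If the coefficients jump between the original substructures, then the substructures of the next level are heterogeneous. Can any coarse solver keep the robustness of the two-level method while exchanging only data of interface size? If not, what is the least possible loss?

We answer both questions for plane elasticity on an $n\times n$ grid of substructures, with $H/h$ fixed. A processor holds a block of $m\times m$ substructures and knows the moduli in the surrounding $5\times5$ blocks. In each round it broadcasts $\beta$ bits. Let $J$ bound the contrast and put $\Lambda=\log(nJ)$. For $\beta\ge m\Lambda$ and $n\ge mJ^{1/3}$, the least worst-case number of rounds, set-up included, is
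\begin{equation}\label{eq:rate}
\Xi=1+\min\left\{\frac{m^2}{\beta},\ \Big(\frac J\beta\Big)^{1/3}\right\}
\end{equation}
to within a factor $C\Lambda^3$ (Theorem~\ref{thm:main}). The first term in the minimum is the cost of publishing a dense matrix for each block. With messages of interface size and $m\approx J^{1/4}$, no method can do with substantially fewer than $J^{1/4}$ rounds. For comparison, a preconditioner that ignores the jumps gives the bound $J^{1/2}$, and for scalar diffusion $O(\Lambda)$ rounds suffice.

Lower bounds for iterative solvers usually restrict the access to the matrix, as in the distributed model of Arjevani and Shamir~\cite{AS} and the matrix-vector model of Derezi\'nski et al.~\cite{DEM}. Bounds for arbitrary messages were given for general linear systems by Vempala et al.~\cite{VWW}, and for one-way protocols by Dagan et al.~\cite{DKS}. These results do not concern finite element problems. Kyng and Zhang~\cite{KZ} showed that truss systems, without geometric restrictions, are as hard to solve as general linear systems. It is also known that networks and high-contrast composites can realize very general elastic responses~\cite{CS,GMO}. Our construction follows this idea, with the arrangement of plane rotations used in optics~\cite{RZBB}, and it has to be accurate to logarithmic factors in the energy. To our knowledge, matching bounds in terms of the contrast that hold for arbitrary algorithms have not been published.

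The main new tool is Theorem~\ref{thm:chain}. It says that $k$ parties, each holding a random orthogonal matrix of order $d$, need a number of rounds proportional to $k$ to apply the product to a vector, unless some party sends of the order of $d^2$ bits. Its closest relatives are pointer chasing~\cite{NW} and the bound of Langberg et al.~\cite{LLMR} for a matrix chain over $\mathbb F_2$ on a line network. Over the reals, partial knowledge of a vector can be passed on and can accumulate, so a different proof is needed. The upper bound combines known ideas: optimal local approximation spaces~\cite{BH,BL}, their use in a restricted Schwarz method~\cite{SMS}, and a determinant argument of Li and Wang~\cite{LW}.

Section~\ref{sec:model} fixes the problem, and Section~\ref{sec:methods} describes the computing model and a three-level preconditioner. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bound. Theorem~\ref{thm:chain} is proved in the Appendix. The results are asymptotic, and we report no numerical experiments.

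\section{Model problem and substructuring components}\label{sec:model}

Let $\Omega=(0,n)^2$ be divided into unit squares $T$, the level~1 substructures. Each carries a uniform Q1 mesh, and the number $H/h$ of elements along a side is fixed. The body is clamped on $\partial\Omega$, and its energy is $\sum_TE_Te_T(v)$, where
\[
e_T(v)=\int_T2\mu|\varepsilon(v)|^2+\mu'(\operatorname{div}v)^2,\qquad 1/J\le E_T\le1 .
\]
Here $\varepsilon(v)$ is the strain, $\mu>0$ and $\mu'\ge0$ are fixed, and $J\ge2$. Positive constants $c$ and $C$ depend only on $\mu$, $\mu'$ and $H/h$. The Euclidean norm is denoted by $|\cdot|$.

The coarse degrees of freedom are the displacements at the corners. We identify a vector of corner values with its bilinear interpolant, and we denote by $V$ the space of such fields that vanish on $\partial\Omega$. The coarse matrix $S_c$ is given by
\[
\|v\|_a^2=a(v,v)=v^TS_cv=\sum_TE_Ts_T(v),
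\]
where $s_T(v)$ is the least value of $e_T$ over the admissible finite element fields on $T$ with the corner values of $v$. The forms $s_T$ and $e_T$ have the same null space, and there are finitely many local configurations. Hence
\begin{equation}\label{eq:equiv}
c\,e_T(v)\le s_T(v)\le e_T(v),\qquad v\in V .
\end{equation}
By the inequalities of Korn and Friedrichs, the eigenvalues of $S_c$ lie in $[c/(n^2J),C]$. The coarse problem, with a normalized load, is
\begin{equation}\label{eq:coarse}
S_cu=f,\qquad\|f\|_\infty=1 .
\end{equation}

If \eqref{eq:coarse} is solved exactly and the weights are proportional to the moduli, then the two-level condition number is bounded independently of $n$ and $J$. Indeed, on $T$ a finite element field $w$ differs from its bilinear interpolant by at most $Ce_T(w)^{1/2}$. The interpolant is continuous when the corner values are, and $E_TE_{T'}^2/(E_T+E_{T'})^2\le\min\{E_T,E_{T'}\}$. So the averaging operator is bounded in energy, and the theory of~\cite{MDT} applies. Any dependence on $J$ therefore comes from the inexact coarse solve.

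We use two standard inequalities. Let $D$ be a Lipschitz union of substructures, obtained from one of finitely many fixed unions of unit squares by a translation and a dilation with integer factor $\sigma$. Let $\rho$ be the $L^2(D)$-projection of $v\in V$ onto the rigid motions, with $v$ extended by zero outside $\Omega$. Korn's inequality and the discrete Sobolev inequality~\cite{TW} give
\begin{align}
\sigma^{-2}\|v-\rho\|_{L^2(D)}^2+\|\nabla(v-\rho)\|_{L^2(D)}^2&\le C\|\varepsilon(v)\|_{L^2(D)}^2,\label{eq:korn}\\
\|v-\rho\|_{L^\infty(D)}^2&\le C(1+\log\sigma)\|\varepsilon(v)\|_{L^2(D)}^2 .\label{eq:sobolev}
\end{align}

Finally, let $m\ge2$ divide $n$. We group the substructures into \emph{blocks} of $m\times m$, which are the level~2 substructures. The union of their boundaries is $\Gamma$. Every node of $V$ is owned by one of the blocks that contain it.

\section{Inexact coarse solves}\label{sec:methods}

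\subsection{The computing model}

\begin{assumption}\label{ass:model}
There is one processor for each block. It knows $n$, $m$, $J$, the load on its block, and the moduli $E_T$ in the $5\times5$ array of blocks centered at its own. An algorithm runs for $r\ge1$ rounds. In each round, all processors simultaneously broadcast strings of bits, whose lengths are determined by the earlier rounds. A string may depend on the data of its sender, on all strings from earlier rounds, and on shared random numbers. Local computation is unrestricted. At the end, each processor returns the values of a field $v\in V$ at the nodes it owns.
\end{assumption}

We say that an algorithm has \emph{accuracy} $\epsilon$ if, for all moduli and loads, $\|u-v\|_a\le\epsilon\|u\|_a$ with probability at least $2/3$. Rounds spent in the set-up are counted like all others.

The model contains the usual methods when their messages are rounded to finitely many digits. An exchange with neighbors or a global inner product takes one round. An application of multilevel BDDC takes a bounded number of rounds with $O(m)$ numbers in each message, because all processors can treat the higher levels redundantly. Its set-up broadcasts the coarse element matrices of the blocks.

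\subsection{A three-level coarse preconditioner}

Choose $J_1\in[1,J]$ and replace $E_T$ by $\widetilde E_T=\max\{E_T,1/J_1\}$. The resulting form $\widetilde a$ and matrix $\widetilde S_c$ satisfy
\begin{equation}\label{eq:trunc}
S_c\le\widetilde S_c\le(J/J_1)S_c .
\end{equation}
The preconditioner $M_c$ will equal $\widetilde S_c^{-1}$ to working precision.

Let $D_i$ be the union of block $i$ and the blocks that touch it. Let $V_i\subset V$ consist of the fields supported in $D_i$, and let $\mathcal P_i$ be the $\widetilde a$-orthogonal projection onto $V_i$. The operator $\chi_i$ keeps the nodal values owned by block $i$ and sets the others to zero. Define
\[
F_i=\chi_i(I-\mathcal P_i).
\]
For a tolerance $\tau\in(0,1)$, let the columns of $Z_i$ be the left singular vectors of the matrix $F_i$ with singular values larger than $\tau$. The matrix $Z=[Z_1\ Z_2\ \cdots]$ has orthonormal columns. Since $F_i$ depends only on the moduli in $D_i$, a processor can compute $Z_j$ for its own block and for the adjacent ones, using a fixed rule for the choice of the vectors. In the set-up it broadcasts its block row of $Z^T\widetilde S_cZ$.

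\begin{algorithm}\label{alg}
The vector $M_cg$ is computed in three steps.
\begin{enumerate}
\item Solve the Dirichlet problems for $\widetilde a$ in the interiors of the blocks with load $g$, and call the result $x_0$. The residual $g'=g-\widetilde S_cx_0$ vanishes off $\Gamma$. Broadcast it.
\item Find $y_i\in V_i$ with $\widetilde a(y_i,w)=w^Tg'$ for all $w\in V_i$, and put $y=\sum_i\chi_iy_i$.
\item Broadcast $g''=Z^T(g'-\widetilde S_cy)$, and return $x_0+y+Z(Z^T\widetilde S_cZ)^{-1}g''$.
\end{enumerate}
\end{algorithm}

A product with $S_c$ or $\widetilde S_c$ requires an exchange of the values within distance one of $\Gamma$. Also $\rank F_i\le Cm$, because $F_iv$ depends only on the values of $v$ on $\partial D_i$. So Algorithm~\ref{alg} sends a bounded number of messages from each processor, with $O(m)$ numbers in each.

\section{Analysis of the preconditioner}\label{sec:upper}

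\begin{lemma}\label{lem:rank}
The matrix $Z_i$ has at most $C\min\{m,\sqrt{J_1}\log(mJ/\tau)\}$ columns.
\end{lemma}

\begin{proof}
Let $\mathcal H$ consist of the restrictions to $D_i$ of the fields $(I-\mathcal P_i)v$. For $l=0,\dots,m$, let $\mathcal E_l$ be the part of the energy $\widetilde a$ that comes from the square obtained by enlarging block $i$ by $l$ on each side. Put
\[
\eta=c\tau^2/(m^2J),\qquad q=\lceil C_1\sqrt{J_1}\log(1/\eta)\rceil,
\]
with $c$ small and $C_1$ large. If $q>m$, the bound $\rank F_i\le Cm$ suffices. Otherwise let $\delta=\lfloor m/q\rfloor$.

Fix $1\le j\le q$, and consider the frame between the enlargements by $(j-1)\delta$ and by $j\delta$. It is a union of $O(q)$ squares of side $\delta$ with bounded overlap. Suppose that $z\in\mathcal H$, extended by zero outside $\Omega$, is orthogonal to the rigid motions on each of these squares. This imposes at most $C_2q$ conditions, for an integer constant $C_2$. Write $\Delta=\mathcal E_{j\delta}(z)-\mathcal E_{(j-1)\delta}(z)$. By \eqref{eq:equiv} and \eqref{eq:korn},
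\[
\delta^{-2}\|z\|_{L^2}^2+\|\nabla z\|_{L^2}^2\le CJ_1\Delta\qquad\text{on the frame.}
\]
Take a cutoff function that falls from one to zero across the frame with slope $1/\delta$, and let $w\in V_i$ be the nodal interpolant of its product with $z$. The energy of $w$ on the frame is at most $CJ_1\Delta$. Since $\widetilde a(z,w)=0$, the Cauchy--Schwarz inequality gives $\mathcal E_{(j-1)\delta}(z)\le C\sqrt{J_1}\Delta$. Thus
\begin{equation}\label{eq:growth}
\mathcal E_{j\delta}\ge(1+c/\sqrt{J_1})\,\mathcal E_{(j-1)\delta}
\end{equation}
on a subspace of $\mathcal H$ of codimension at most $C_2q$. On all of $\mathcal H$ we have $\mathcal E_{j\delta}\ge\mathcal E_{(j-1)\delta}$.

Suppose that $\mathcal E_0-\eta\mathcal E_m$ is positive definite on a subspace of dimension $2C_2q$. Take determinants of the forms on this subspace. By \eqref{eq:growth} and the minimax principle, each of the $q$ frames multiplies the determinant by at least $(1+c/\sqrt{J_1})^{C_2q}$. Hence
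\[
(1+c/\sqrt{J_1})^{C_2q^2}\le\det\mathcal E_m/\det\mathcal E_0\le\eta^{-2C_2q},
\]
which is false for large $C_1$. So $\mathcal E_0\le\eta\mathcal E_m$ on a subspace of $\mathcal H$ of codimension less than $2C_2q$.

We require in addition that $z$ be orthogonal to the three rigid motions on block $i$. For $v$ in a subspace of $V$ of codimension at most $2C_2q+3$, the field $z=(I-\mathcal P_i)v$ then satisfies
\[
|F_iv|^2\le Cm^2J_1\mathcal E_0(z)\le Cm^2J_1\eta\,\mathcal E_m(v)\le\tau^2|v|^2 .
\]
This bounds the number of singular values above $\tau$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:model}, for every $\beta\ge m\Lambda$ there is a deterministic algorithm of accuracy $1/(nJ)$ that uses at most $C\Lambda^3\Xi$ rounds with messages of at most $\beta$ bits.
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg}, put $x=\widetilde S_c^{-1}g'$. Then $y_i=\mathcal P_ix$, so $x-y=\sum_iF_ix$ lies within distance $n\tau|x|$ of the range of $Z$. Step~3 adds the best approximation of $x-y$ from this range in the energy $\widetilde a$. For $\tau=(nJ)^{-C}$, the difference $M_c-\widetilde S_c^{-1}$ is therefore smaller than any prescribed fixed power of $1/(nJ)$.

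We apply the Chebyshev iteration to \eqref{eq:coarse}, with the interval $[J_1/(2J),1]$ given by \eqref{eq:trunc}. With the preconditioner $\widetilde S_c^{-1}$ it needs $O(\sqrt{J/J_1}\,\Lambda)$ steps. An error made in one step is propagated by Chebyshev polynomials of the second kind, so its $\widetilde a$-norm grows by a factor of at most $j+1$ in $j$ further steps. All the matrices that are inverted, including $Z^T\widetilde S_cZ$, have their eigenvalues in $[c/(n^2J),C]$. It is therefore enough to use $M_c$ and to round every transmitted number to $O(\Lambda)$ bits.

Each step then takes $O(1)$ rounds. By Lemma~\ref{lem:rank}, the set-up sends $O(\min\{m^2,J_1\Lambda^2\})$ numbers from each processor. Altogether
\[
r\le C\left(\frac{\Lambda\min\{m^2,J_1\Lambda^2\}}{\beta}+\Lambda\sqrt{J/J_1}\right).
\]
The choices $J_1=J$ and $J_1=\min\{J,(\beta^2J)^{1/3}\}$ give the two terms in \eqref{eq:rate}.
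\end{proof}

For comparison we record a direct consequence of spectral sparsification.

\begin{proposition}\label{prop:scalar}
For the scalar energy $e_T(v)=\int_T|\nabla v|^2$, accuracy $1/(nJ)$ is reached under Assumption~\ref{ass:model} in $O(\Lambda)$ rounds with messages of at most $m\Lambda$ bits.
\end{proposition}

\begin{proof}
Now $s_T$ is equivalent to the sum of the squared differences along the sides of $T$. So the matrix of a block is equivalent to a graph Laplacian, whose Schur complement on the $4m$ boundary nodes is again a Laplacian. By~\cite{BSS}, the latter agrees within a factor of two with a Laplacian that has $O(m)$ edges. Each processor broadcasts such a graph, with weights rounded to $O(\Lambda)$ bits. The sum of the graphs, grounded on $\partial\Omega$, is uniformly equivalent to the Schur complement of $S_c$ on $\Gamma$. Then $O(\Lambda)$ Chebyshev steps on $\Gamma$ and one interior solve suffice.
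\end{proof}

\section{Analysis of arbitrary methods}\label{sec:lower}

\subsection{Products of orthogonal matrices}

\begin{theorem}\label{thm:chain}
There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $U_1,\dots,U_k$ be independent and Haar distributed in $SO(d)$, and let party $t$ know only $U_t$. The parties run a deterministic protocol with $r$ rounds of simultaneous broadcasts, with message lengths determined by the earlier rounds. Each party sends at most $c_0d^2$ bits in total. If a unit vector $\widehat\theta$ determined by the messages satisfies
\[
\E\,(\widehat\theta\cdot U_k\cdots U_1e_1)^2\ge1/2,
\]
where $e_1$ is the first coordinate vector, then $k\le12r+1$.
\end{theorem}

The proof is in the Appendix. We now build a composite whose displacement computes such a product.

\subsection{Trusses made of two materials}

A \emph{truss} is a finite set of nodes $p\in\mathbb Z^2$ with some bonds $\{p,p+e\}$, where $e\in\{(1,0),(0,1),(1,1)\}$. For a displacement $\mathbf u=(X,Y)$ of the nodes, the elongation of a bond is $e\cdot(\mathbf u(p+e)-\mathbf u(p))$. Let $\mathcal D(\mathbf u)$ be the sum of the squared elongations.

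We represent nodes by hubs and bonds by bars, using the closed sets
\begin{gather*}
\mathsf H=[-2,2]^2\cup([-3,3]\times[0,1])\cup([0,1]\times[-3,3]),\\
\mathsf B_{(1,0)}=[3,4]\times[-1,0],\qquad
\mathsf B_{(0,1)}=[-1,0]\times[3,4],\qquad
\mathsf B_{(1,1)}=[2,4]^2\cup[3,5]^2 .
\end{gather*}
Fix an integer $\sigma\ge1$ and $o\in\mathbb Z^2$, and write $\bar p=o+7\sigma p$. A node $p$ gives the body $\bar p+\sigma\mathsf H$, and a bond $\{p,p+e\}$ gives the body $\bar p+\sigma\mathsf B_e$. The bodies are disjoint, except that a bar meets each of its two hubs in one point. For $\mathsf B_e$ these points are $3e$ and $4e$ if $e$ is a coordinate vector, and $2e$ and $5e$ if $e=(1,1)$. They lie on the line through the two hub centers.

We assume that all bodies lie in $\Omega$, at distance at least $\sigma$ from $\partial\Omega$. We set $E_T=1$ on the bodies and $E_T=1/J$ elsewhere.

\begin{lemma}\label{lem:truss}
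\emph{(i)} If $v\in V$ and $\mathbf u(p)=v(\bar p)$, then $\mathcal D(\mathbf u)\le C(1+\log\sigma)a(v,v)$.

\emph{(ii)} If $\mathcal D(\mathbf u)=0$, there is $v\in V$ with $v(\bar p)=\mathbf u(p)$ and $a(v,v)\le CJ^{-1}\sum_p|\mathbf u(p)|^2$.
\end{lemma}

\begin{proof}
(i) For a rigid motion $\rho$, the component $e\cdot\rho$ is constant along lines parallel to $e$. The two contact points split an elongation into three differences of $e\cdot v$. Each is taken between two points of one body on such a line, and \eqref{eq:sobolev} bounds it. Every body is used at most six times.

(ii) Translate each hub by $\mathbf u(p)$. Since $\mathbf u(p+e)-\mathbf u(p)$ is perpendicular to $e$, each bar has a rigid motion that matches both hubs at the contact points. Its values on the bar are at most $C(|\mathbf u(p)|+|\mathbf u(p+e)|)$. Use these motions at the vertices of the grid $o+\sigma\mathbb Z^2$ that belong to a body, use zero at the other vertices, and interpolate bilinearly on that grid. The stiff squares carry no energy. In the plane, the energy of a bilinear field on a square is at most $C$ times the sum of its squared vertex values, whatever the size of the square. This gives the bound.
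\end{proof}

\subsection{A truss for a product of matrices}

A \emph{layer} is a block diagonal matrix of order $d$ with diagonal blocks of order one or two.

\begin{lemma}\label{lem:layers}
Let $W_1,\dots,W_N$ be layers with entries in $2^{-b}\mathbb Z\cap[-1,1]$, where $b\ge1$, and put $w=16(b+1)$. There is a truss on a rectangle of nodes with $2wN$ columns and $wd$ rows, in which $W_\ell$ affects only the bonds within the $\ell$-th group of $2w$ columns, with the following properties. There are linear maps $\mathbf u\mapsto x_\ell\in\mathbb R^d$, $0\le\ell\le N$, independent of the layers, such that
\begin{equation}\label{eq:sound}
\sum_{\ell=1}^N|x_\ell-W_\ell x_{\ell-1}|^2\le Cw^4\mathcal D(\mathbf u).
\end{equation}
Each component of $x_\ell$ is a combination of three values of $X$ in group $\max\{\ell,1\}$, with weights $-\frac12,1,-\frac12$. Conversely, every sequence with $x_\ell=W_\ell x_{\ell-1}$ arises from a displacement with
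\begin{equation}\label{eq:complete}
\mathcal D(\mathbf u)=0,\qquad\sum_p|\mathbf u(p)|^2\le Cw^2\sum_{\ell=0}^N|x_\ell|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Equations with coefficients $0,\pm1$.} Consider one diagonal block $W$ of order $q\in\{1,2\}$ and the equation $y=Wx$. For each component $\xi_0$ of $x$, introduce unknowns $\xi_l,\xi_l'$ and equations
\[
\xi_l=\xi_l',\qquad\xi_{l-1}=\xi_l+\xi_l',\qquad l=1,\dots,b .
\]
They give $\xi_l=2^{-l}\xi_0$. By binary expansion, each row of $y=Wx$ becomes an equation with coefficients $0,\pm1$. We obtain a system $Gz=0$ with at most $4b+2$ equations and $q(2b+2)$ unknowns. We add unused unknowns so that there are $\nu=qw/2-3$ in all.

If $\|Gz\|_\infty\le\eta$, then $|\xi_l-2^{-l}\xi_0|\le2\eta$ by induction, and $|y-Wx|\le Cb\eta$. The exact solution with the unused unknowns equal to zero has $\|z\|_1\le C|x|$.

\emph{One gate.} Take the nodes $\{0,\dots,2w-1\}\times\{0,\dots,qw-1\}$ and all horizontal bonds between them. Give $G$ an additional zero row with index $j=0$. For each row $j$ of $G$, add two paths from $(4j,0)$ to $(4j+\nu+2,2\nu+4)$. Every step of a path is a vertical or a diagonal bond.
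\begin{itemize}
\item The left path begins with two vertical steps and ends with two diagonal steps. The right path begins with two diagonal steps and ends with two vertical steps.
\item For $i=1,\dots,\nu$, each path goes from row $2i$ to row $2i+2$ by one vertical and one diagonal step. The diagonal step comes first, except on the left path when $G_{ji}=1$ and on the right path when $G_{ji}=-1$.
\end{itemize}
The paths fit into the rectangle. In row $2i+1$, the left path is in column $4j+i-1$ or $4j+i$, and the right path is in column $4j+i+1$ or $4j+i+2$. In row $2i$ they are in columns $4j+i\mp1$. So the only nodes shared by two paths are the endpoints of a pair.

Let $X_l$ be the value of $X$ in row $l$ and column zero, and define
\[
z_i=X_{2i+1}-\tfrac12(X_{2i}+X_{2i+2}).
\]
Suppose first that all elongations vanish. Then $X$ is constant along rows, a vertical step preserves $Y$, and a diagonal step from row $l$ adds $X_l-X_{l+1}$ to $Y$. The two paths of pair $j$ must give the same total change, so
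\[
(X_{2\nu+2}-X_{2\nu+4})-(X_0-X_2)+2(Gz)_j=0 .
\]
Subtracting the equation for $j=0$ gives $(Gz)_j=0$. For a general displacement, each elongation enters this computation with a bounded coefficient. There are $O(w^2)$ bonds, so $\|Gz\|_\infty^2\le Cw^2\mathcal D_{\rm gate}$, where $\mathcal D_{\rm gate}$ is the part of $\mathcal D$ from this gate. Hence
\begin{equation}\label{eq:gate}
|y-Wx|^2\le Cw^4\mathcal D_{\rm gate}.
\end{equation}

Conversely, let $Gz=0$. Put $X=z_i$ on row $2i+1$ and $X=0$ on the other rows. Define $Y$ along the paths by the rule above, starting from zero, and put $Y=0$ elsewhere. All elongations vanish, and $|\mathbf u(p)|\le C\|z\|_1$.

\emph{Assembly.} Give each of the $d$ coordinates a band of $w$ rows. In the $\ell$-th group of columns, stack the gates for the diagonal blocks of $W_\ell$. For odd $\ell$, order the unknowns so that row~$3$ of each band carries the input and row~$5$ the output. For even $\ell$, exchange the two. Extend each output row and its two neighboring rows into the next group by horizontal bonds.

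Let $x_0$ be the inputs of the first group, and let $x_\ell$ be the outputs of group $\ell$. The inputs of group $\ell+1$ differ from $x_\ell$ by sums of $O(w)$ horizontal elongations. Summing \eqref{eq:gate} over the gates therefore gives \eqref{eq:sound}. The exact displacements of the gates agree along the connecting bonds, which gives \eqref{eq:complete}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:model}, suppose that an algorithm of accuracy $1/2$ uses $r$ rounds, and that each processor sends at most $B\ge1$ bits in total. Then, with $\Lambda_0=\log(mJ)$,
\begin{equation}\label{eq:three}
r\ge c\,\frac nm\qquad\text{or}\qquad B\ge c\,\frac{m^2}{\Lambda_0^2}\qquad\text{or}\qquad r^2B\ge c\,\frac J{\Lambda_0^7}.
\end{equation}
This holds even if the accuracy is required only for moduli $E_T\in\{1/J,1\}$.
\end{theorem}

\begin{proof}
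Suppose that all three inequalities fail, with $c$ sufficiently small. Choose
\[
k=12r+2,\quad d=\big\lceil\max\{d_0,\sqrt{25B/c_0}\}\big\rceil,\quad b=\lceil\log_2(64J)\rceil,\quad\sigma=\Big\lfloor\frac m{100wd}\Big\rfloor,
\]
where $w=16(b+1)\le C\Lambda_0$. Then $d\le C\sqrt B$, $\sigma\ge1$ and $n/m\ge5k+4$.

\emph{The composite.} We lay the truss of Lemma~\ref{lem:layers} along the middle of one row of blocks. It starts in the second block, and its last group of columns lies in the interior of block $5k+3$. A group has width $14\sigma w$, and the whole strip has height at most $7\sigma wd<m/10$. So every block that the strip crosses contains at least $2d$ whole groups. The number of groups satisfies
\begin{equation}\label{eq:length}
N\le Ckd\le Cr\sqrt B\le C\sqrt{cJ}\,\Lambda_0^{-7/2},
\end{equation}
with $c$ as in \eqref{eq:three}. In particular $N\le J$.

Draw $U_1,\dots,U_k$ as in Theorem~\ref{thm:chain}. Elimination by rotations of adjacent rows, in the parallel order of Sameh and Kuck~\cite{SK}, writes an orthogonal matrix as a product of $2d-3$ orthogonal layers and a diagonal matrix of signs. Assign these factors of $U_t$ to groups inside block $5t$. Assign $O_1=e_1e_1^T$ to the first group, and the identity to the remaining groups. This defines layers $O_1,\dots,O_N$ with
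\[
O_N\cdots O_1e_1=U_k\cdots U_1e_1=:\theta .
\]
Obtain $W_\ell$ from $O_\ell$ by truncating the entries to $b$ binary places. Then $\|W_\ell-O_\ell\|_2\le1/(32N)$. Consequently all products of consecutive $W_\ell$ have norm at most $2$, and
\[
|W_N\cdots W_1e_1-\theta|\le\exp(1/32)-1<1/10 .
\]

For $v\in V$, let $x_\ell(v)$ be the vectors of Lemma~\ref{lem:layers} for $\mathbf u(p)=v(\bar p)$. We take the load defined by $f^Tv=e_1\cdot x_0(v)$. It consists of three point forces and does not depend on the $U_t$.

\emph{An approximate solution reveals $\theta$.} Apply \eqref{eq:complete} with $x_0=e_1$, and then Lemma~\ref{lem:truss}(ii). This gives $v^*\in V$ with $f^Tv^*=1$ and $\|v^*\|_a^2\le Cw^2N/J$. Since $a(u,v^*)=1$, we have $\|u\|_a^{-1}\le\|v^*\|_a$.

Now let $\|u-v\|_a\le\frac12\|u\|_a$. Then $f^Tv\ge\frac12\|u\|_a^2$ and $\|v\|_a\le\frac32\|u\|_a$. So $\bar v=v/(f^Tv)$ satisfies
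\[
\|\bar v\|_a^2\le9\|u\|_a^{-2}\le Cw^2N/J,\qquad W_1x_0(\bar v)=e_1 .
\]
By \eqref{eq:sound}, Lemma~\ref{lem:truss}(i) and the Cauchy--Schwarz inequality,
\[
|x_N(\bar v)-\theta|\le\frac1{10}+2\sum_{\ell=1}^N|x_\ell(\bar v)-W_\ell x_{\ell-1}(\bar v)|\le\frac1{10}+CNw^3\sqrt{\Lambda_0/J}\le\frac12,
\]
where the last step uses \eqref{eq:length}. Hence $\widehat\theta=x_N(v)/|x_N(v)|$ satisfies $(\widehat\theta\cdot\theta)^2\ge3/4$. For an output with $x_N(v)=0$ we put $\widehat\theta=e_1$.

\emph{The protocol.} Fix the random numbers of the algorithm so that it succeeds with probability at least $2/3$ over the $U_t$. The data of any processor depend on at most one $U_t$, and each $U_t$ is seen by at most $25$ processors. Let party $t$ simulate these processors. It sends at most $25B\le c_0d^2$ bits. The messages and outputs of all remaining processors are functions of the messages of the parties.

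The processor of block $5k+3$ is one of the remaining ones, and its output determines $\widehat\theta$. Thus $\widehat\theta$ is determined by the messages, and $\E(\widehat\theta\cdot\theta)^2\ge\frac23\cdot\frac34=\frac12$. Theorem~\ref{thm:chain} gives $k\le12r+1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the coarse problem \eqref{eq:coarse} of plane elasticity under Assumption~\ref{ass:model}. Let $n\ge mJ^{1/3}$, $\beta\ge m\Lambda$ and $1/(nJ)\le\epsilon\le1/2$. The least number $r_*$ of rounds of an algorithm of accuracy $\epsilon$ with messages of at most $\beta$ bits satisfies
\[
c\Lambda^{-3}\,\Xi\le r_*\le C\Lambda^3\,\Xi,\qquad\Xi=1+\min\left\{\frac{m^2}\beta,\ \Big(\frac J\beta\Big)^{1/3}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $B=\beta r$ in \eqref{eq:three}. The three cases give $r\ge cJ^{1/3}$, $r\ge cm^2/(\beta\Lambda^2)$ and $r\ge c(J/\beta)^{1/3}\Lambda^{-7/3}$, respectively. Together with $r\ge1$, each implies the claim.
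\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also holds for the original finite element problem, and for coarse problems with edge averages added to the corners. Its proof uses only the corner values of $v$, whose bilinear interpolant has at most $C$ times the energy of $v$ on each substructure. The field $v^*$ is a finite element field, and the coarse field with the same coarse degrees of freedom has no more energy.

The bound therefore applies to an inexact FETI-DP method as a whole, with any $M_c$ and any Krylov acceleration. Take $m\approx J^{1/4}$ and $n\approx mJ^{1/3}$. Suppose that the set-up and each iteration use $(\log J)^{O(1)}$ rounds with messages of $m(\log J)^{O(1)}$ bits. Then halving the energy error takes at least $J^{1/4}/(\log J)^{O(1)}$ iterations in the worst case. With an exact coarse solve it takes a bounded number.
\end{remark}

\begin{remark}
Broadcasts and knowledge of the nearby moduli make the lower bound stronger, but the upper bound relies on them. It counts communication only, and its third-level problem is solved exactly. The lower bound concerns worst-case patterns, in which stiff substructures touch at corners. We have not optimized the powers of the logarithms, and we do not determine the exponents in three dimensions.
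\end{remark}

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:chain}. A least squares potential measures how much of each partial product is still unknown. We show that news about one partial product reaches the next one only after a delay. The potential resembles the barrier function of~\cite{BSS}. Setting aside the directions about which much has been revealed is a known device in communication complexity, cf.~\cite{GSTW}.

Write $\theta_t=U_t\cdots U_1e_1$, and let $\Pi_s$ denote the messages of rounds $1,\dots,s$. The event that $\Pi_s$ has a given value is an intersection of events that each depend on one $U_t$. So the $U_t$ are independent given $\Pi_s$. Moreover, the conditional law of $U_t$ depends only on $\Pi_{s-1}$ and on the message of party $t$ in round $s$. Put
\[
\alpha=1/50,\qquad\lambda=\alpha^4d,\qquad d_0=12\alpha^{-4}.
\]
We denote the Frobenius and trace norms by $\|\cdot\|_F$ and $\|\cdot\|_*$.

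\paragraph{The potential.}
For random matrices of order $d$, define
\begin{align*}
\langle A,A'\rangle_t&=\E\big[\lambda^{-1}\tr(A^TA')+(A\theta_t)\cdot(A'\theta_t)\big],\\
\mathcal F_t(R)&=\E\big[\lambda^{-1}\|I-R\|_F^2+|R\theta_t|^2\big],
\end{align*}
and let $\|\cdot\|_t$ be the norm of this inner product. Set
\[
R_t^s=\big(I+\lambda\E[\theta_t\theta_t^T\mid\Pi_s]\big)^{-1},\qquad\varphi_t^s=\mathcal F_t(R_t^s).
\]
Completing the square gives
\begin{equation}\label{eq:pyth}
\mathcal F_t(R)=\varphi_t^s+\|R-R_t^s\|_t^2
\end{equation}
whenever $R$ is a function of $\Pi_s$. The identity also holds if $R$ depends on $U_{t+1}$ as well, because $U_{t+1}$ and $\theta_t$ are independent given $\Pi_s$. The choice $R=I$ shows that $0\le\varphi_t^s\le1$. The choices $R=R_t^{s-1}$ and $R=U_{t+1}^TR_{t+1}^sU_{t+1}$ give
\begin{align}
\varphi_t^{s-1}-\varphi_t^s&=\|R_t^s-R_t^{s-1}\|_t^2,\label{eq:time}\\
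\varphi_{t+1}^s-\varphi_t^s&=\|U_{t+1}^TR_{t+1}^sU_{t+1}-R_t^s\|_t^2 .\label{eq:space}
\end{align}
Each $\theta_t$ is uniform on the sphere, so $R_t^0=(1+\alpha^4)^{-1}I$ and $\varphi_t^0=(1+\alpha^4)^{-1}$. By \eqref{eq:space}, \eqref{eq:pyth} and the hypothesis,
\[
\varphi_t^r\le\varphi_k^r\le\mathcal F_k(I-\widehat\theta\widehat\theta^T)\le\lambda^{-1}+\tfrac12\le\tfrac7{12}.
\]

Fix $1\le t<k$, and abbreviate
\[
U=U_{t+1},\quad\theta=\theta_t,\quad\theta'=U\theta,\quad A_s=R_t^s-R_t^{s-1},\quad A_s'=R_{t+1}^s-R_{t+1}^{s-1}.
\]
Sums over $s$ run from $1$ to $r$. By \eqref{eq:time},
\begin{equation}\label{eq:qv}
\tfrac13\le\sum_s\|A_s\|_t^2\le1,\qquad\tfrac13\le\sum_s\|A_s'\|_{t+1}^2\le1 .
\end{equation}
We will prove that
\begin{equation}\label{eq:cross}
\sum_s\langle U^TA_s'U,A_s\rangle_t\le\tfrac16 .
\end{equation}
This implies the theorem. Indeed, $\|U^TA'_sU\|_t=\|A_s'\|_{t+1}$. Also, $U^TA_s'U-A_s$ is the increment in $s$ of the matrix in \eqref{eq:space}, and that matrix vanishes for $s=0$. So \eqref{eq:qv} and \eqref{eq:cross} give
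\[
\tfrac13\le\sum_s\|U^TA_s'U-A_s\|_t^2\le4\sum_s(\varphi_{t+1}^s-\varphi_t^s).
\]
Summing over $t=1,\dots,k-1$, we obtain $(k-1)/3\le4r$.

\paragraph{Few directions are exposed.}
Define
\[
\Phi_s(A)=\E[UAU^T\mid\Pi_s],\qquad\Phi_s^\circ(A)=\Phi_s(A)-\frac{\tr A}dI,
\]
where the matrix $A$ is held fixed in the expectation. Call a unit vector $v$ \emph{exposed} at time $s$ if $\|\Phi_s^\circ(vv^T)\|_*>\alpha^2$. We build an orthonormal list, initially empty. At each time $s$, we append exposed vectors orthogonal to the list, by a fixed rule, for as long as any exist. Let $P_s$ be the orthogonal projector onto the span of the list after time $s$, with $P_0=0$. Then
\begin{equation}\label{eq:light}
\|\Phi_s^\circ(vv^T)\|_*\le\alpha^2|v|^2\qquad\text{if }P_sv=0 .
\end{equation}

Let $v_1,\dots,v_\rho$ be the final list. When $v_i$ is appended at time $s$, choose a symmetric matrix $S_i$ with $\|S_i\|_2\le1$ and $\tr(S_i\Phi_s^\circ(v_iv_i^T))>\alpha^2$. Put
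\[
g(U)=\sum_{i=1}^\rho\big((Uv_i)^TS_iUv_i-d^{-1}\tr S_i\big).
\]
Conditioning each term on the messages up to the time of its selection gives $\E g(U)\ge\alpha^2\E\rho$.

For a fixed value of $\Pi_r$, the function $g$ has Haar mean zero, and it is Lipschitz with constant $2\sqrt\rho$ in the Frobenius norm. By concentration on $SO(d)$~\cite[Chapter~5]{Me}, there is an absolute constant $C_3$ such that the Haar mean of $\exp(\zeta g)$ is at most $\exp(C_3\zeta^2\rho/d)$ for all $\zeta>0$. The variational inequality for relative entropy, averaged over $\Pi_r$, yields
\[
\zeta\alpha^2\E\rho\le\mathcal I(U;\Pi_r)+C_3\zeta^2\E\rho/d,
\]
where $\mathcal I$ is the mutual information. Given $\Pi_{s-1}$, the messages of the other parties in round $s$ are independent of $U$. So the chain rule bounds $\mathcal I(U;\Pi_r)$ by the number of bits sent by party $t+1$, which is at most $c_0d^2$. With $\zeta=\alpha^2d/(2C_3)$ and $c_0=\alpha^{10}/(4C_3)$, we conclude that
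\begin{equation}\label{eq:few}
\E\rho\le4C_3c_0\alpha^{-4}d=\alpha^2\lambda .
\end{equation}

\paragraph{The increments avoid the exposed directions.}
Write $R^s=R_t^s$. The matrices $(R^s)^{-1}=\E[I+\lambda\theta\theta^T\mid\Pi_s]$ form a martingale, and
\[
A_s(R^s)^{-1}A_s=R^s-2R^{s-1}+R^{s-1}(R^s)^{-1}R^{s-1}.
\]
Therefore
\begin{equation}\label{eq:drift}
\E[A_s(I+\lambda\theta\theta^T)A_s\mid\Pi_{s-1}]=\E[A_s\mid\Pi_{s-1}].
\end{equation}
Given $\Pi_{s-1}$, the projector $P_s$ depends only on $U$, while $A_s$ and $\theta$ depend only on $U_1,\dots,U_t$. They are thus conditionally independent; here we use that the broadcasts of a round are simultaneous. By \eqref{eq:drift}, $\|P_sA_s\|_t^2=\lambda^{-1}\E\tr(P_sA_s)$. The projectors increase with $s$, and $0\le R^s\le I$, so
\[
\sum_s\tr(P_sA_s)=\sum_s\tr\big((P_s-P_{s-1})(R^r-R^{s-1})\big)\le\rho .
\]
With \eqref{eq:few}, this gives
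\begin{equation}\label{eq:avoid}
\sum_s\|P_sA_s\|_t^2\le\alpha^2 .
\end{equation}

The numbers $\gamma_s=\lambda-\tr(I-R^s)$ lie in $[0,\lambda]$, and they form a submartingale by \eqref{eq:drift}. Hence $\E(\gamma_s-\gamma_{s-1})^2\le\E\gamma_s^2-\E\gamma_{s-1}^2$, and
\begin{equation}\label{eq:trace}
\sum_s\E(\tr A_s)^2\le\lambda^2 .
\end{equation}

\paragraph{Proof of \eqref{eq:cross}.}
The sum in \eqref{eq:cross} equals $\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\lambda^{-1}\sum_s\E\tr\big(A_s'\Phi_s(A_s)\big),\qquad\Sigma_2=\sum_s\E\,(A_s'\theta')\cdot(UA_s\theta).
\]

To estimate $\Sigma_1$, write $\bar A=(I-P_s)A_s(I-P_s)=\sum_ia_iu_iu_i^T$, with orthonormal $u_i$ in the null space of $P_s$. Consider the Gram matrix of the matrices $\Phi_s^\circ(u_iu_i^T)$ in the Frobenius inner product. For suitable signs, the sum of the absolute values in its row $i$ is
\[
\tr\Big(\Phi_s^\circ(u_iu_i^T)\,\Phi_s^\circ\Big(\sum_j\pm u_ju_j^T\Big)\Big)\le2\alpha^2,
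\]
by \eqref{eq:light} and the bound $\|\Phi_s^\circ(S)\|_2\le2\|S\|_2$. So $\|\Phi_s^\circ(\bar A)\|_F\le\sqrt2\alpha\|A_s\|_F$. Further, $\Phi_s$ is a contraction in the Frobenius norm, $\|A_s-\bar A\|_F\le2\|P_sA_s\|_F$, and $|\tr\bar A|\le|\tr A_s|+\sqrt d\,\|P_sA_s\|_F$. Hence
\[
\|\Phi_s(A_s)\|_F\le3\|P_sA_s\|_F+d^{-1/2}|\tr A_s|+\sqrt2\alpha\|A_s\|_F .
\]
The Cauchy--Schwarz inequality with \eqref{eq:qv}, \eqref{eq:avoid} and \eqref{eq:trace} now gives
\[
\Sigma_1\le3\alpha+\alpha^2+\sqrt2\alpha .
\]

To estimate $\Sigma_2$, put $y_s=(I-P_s)A_s\theta$. Let $Q_s$ be the spectral projector of $A_s'$ for the eigenvalues of modulus larger than $\omega_s=\|A_s'\|_F/(\alpha\sqrt d)$. Its rank is at most $\alpha^2d$. Since $|\theta'|=1$,
\[
|(A_s'\theta')\cdot(UA_s\theta)|\le|A_s'\theta'|\,|P_sA_s\theta|+|A_s'\theta'|\,|Q_sUy_s|+\omega_s|y_s| .
\]
Given $\Pi_s$ and $\theta$, both $Q_s$ and $y_s$ are fixed, and $U$ has its conditional law given $\Pi_s$. So \eqref{eq:light} gives $\E|Q_sUy_s|^2\le2\alpha^2\E|y_s|^2$. By \eqref{eq:qv},
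\[
\sum_s\E|y_s|^2\le1,\qquad\sum_s\E|A_s'\theta'|^2\le1,\qquad\sum_s\E\omega_s^2\le\frac\lambda{\alpha^2d}=\alpha^2 .
\]
Together with \eqref{eq:avoid}, these bounds give $\Sigma_2\le\alpha+\sqrt2\alpha+\alpha$. Therefore $\Sigma_1+\Sigma_2\le8\alpha<1/6$. This proves \eqref{eq:cross} and Theorem~\ref{thm:chain}. \qed

\end{document}
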